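# The Price of the Upstream Restriction in Bayesian Optimization of Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization of function networks with partial evaluations, a node may either be evaluated at any input or only at outputs that its parents have already produced. We determine the worst-case cost of this upstream restriction for noise-free networks with known, independent Gaussian process priors of variance at most one. Consider a network of fixed depth $D$ and a policy that makes $n$ unrestricted evaluations. Suppose its recommendation has bounded sensitivity to disturbances of intermediate outputs, which is automatic for $D=2$. Then $O(n^{3D-2}/\varepsilon^{2D-2})$ restricted evaluations match its expected solution quality within $\varepsilon\le\sqrt n$, with no further dependence on the kernels or the dimension. We also bound the number of evaluations of each node. On every directed acyclic graph, these bounds are optimal up to constants for $\sqrt{\log n}\lesssim\varepsilon\lesssim\sqrt n$, and up to logarithmic factors for fixed $\varepsilon$. Without a sensitivity bound the price is exponential. For objectives in $[0,1]$, $(13n/\varepsilon)^{3n}$ full evaluations always suffice, and $2^{n-1}$ can be necessary at depth three.

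## 1. Introduction

Bayesian optimization (BO) is often applied to objectives computed in stages. In a production line, for example, raw materials become parts and parts become a product. Astudillo and Frazier (2021) model such an objective as a network of functions, with a Gaussian process (GP) prior on each node. Buathong et al. (2024) showed experimentally that evaluating one node at a time can greatly reduce the cost of optimization.

Their paper distinguishes two settings. In the first, a stage can only be run on parts that the preceding stages have made. In the second, it can be run on any input, for instance a part bought to specification. The first setting saves at most a ratio of evaluation costs over full evaluations, because a full evaluation can stand in for each partial one. The second reveals function values that a run of the network might never reach. It is also the setting of the faster method of Buathong and Frazier (2025), who leave the restricted case open.

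We ask how much this extra freedom is worth. For general priors there is no bound, since one unreachable value could encode the optimal design. For GP priors we show that there is a bound, and that it is governed by the longest paths in the network.

Our contributions, all for noise-free evaluations and known priors, are the following:

1. We convert any unrestricted policy of bounded sensitivity into a restricted one with nearly the same value. At depth $D$ and fixed accuracy, $n$ evaluations become $O(n^{3D-2})$, of which only $O(n^3)$ fall on the final node (Theorem 1).
2. We show that the exponent obtained for each node of each graph is optimal in the worst case over priors. For two-stage networks, the number of restricted evaluations needed is $n^4$ up to a logarithmic factor (Theorem 2).
3. We show that, without a sensitivity bound, the worst-case number for bounded objectives and small fixed accuracy lies between $e^{\Omega(n)}$ and $e^{O(n\log n)}$ (Theorem 3).

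## 2. Related Work

**Grey-box BO.** Regret bounds for function networks were proved by Kusakawa et al. (2022), Sussex et al. (2023), Li and Scarlett (2024), and Kudva and Paulson (2025). They compare a policy with the global optimum and depend on complexity measures of the kernels. We compare two kinds of access under the same prior, so our bounds also apply when the nodes are far too complex to learn.

**BO with Partial Evaluations.** Kusakawa et al. (2022) allow a cascade to be paused. Buathong et al. (2024) treat general graphs and introduce the two settings studied here. To our knowledge, these settings have not been compared theoretically.

**Comparing Types of Information.** Function values have been compared extensively with general linear measurements for approximation problems (Novak and Woźniakowski, 2010; Krieg and Ullrich, 2026). In our problem adaptivity is essential, and the available measurements depend on the unknown upstream functions.

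**Proof Techniques.** Sampling the likely future queries of an algorithm is an idea from cryptography (Impagliazzo and Rudich, 1989). Our coupling resembles the hybrid argument of Bennett et al. (1997) and uses a leave-one-out identity familiar from ridge regression (Mourtada and Rosasco, 2022). Theorem 2 nests search problems in the manner of recursive Fourier sampling (Bernstein and Vazirani, 1997). The nested problem is search in a branching random walk, studied by Pemantle (2009) and by Addario-Berry and Maillard (2018), who also consider queries at leaves only. Theorem 3 draws on the information-theoretic analysis of Thompson sampling (Russo and Van Roy, 2016) and on verification by random challenges (Fiat and Shamir, 1986; Lund et al., 1992).

## 3. Problem Statement and Statistical Model

### 3.1 Problem Statement

Let $\mathcal G$ be a directed acyclic graph on nodes $1,\dots,K$ in topological order, with $K\ge2$ and a path from every node to $K$. Node $k$ has parents $\mathcal J(k)$ and reads the coordinates $\mathcal I(k)$ of a design $x$ in a compact set $\mathbb X\subset\mathbb R^d$. Its input and scalar output are
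$$z_k(x)=\big(y_{\mathcal J(k)}(x),x_{\mathcal I(k)}\big),\qquad y_k(x)=f_k(z_k(x)).$$
A node is a *source* if it has no parents and *inner* otherwise. Its *height* $h(k)$ is the number of nodes on a longest path from $k$ to $K$. The *depth* is $D=\max_k h(k)$.

We consider three kinds of noise-free evaluation.

- A *free* evaluation returns $f_k(z)$ for any $z\in\mathbb R^{\mathcal J(k)}\times\mathbb X_{\mathcal I(k)}$. As in Buathong and Frazier (2025), the realized parents need not be able to produce $z$.
- A *restricted* evaluation returns $y_k(x)$, provided $y_j(x)$ has been obtained for every parent $j$. Outputs are reusable: an evaluation of $j$ serves every design that agrees with it on the coordinates read by $j$ and its ancestors.
- A *full* evaluation returns $y(x)=(y_1(x),\dots,y_K(x))$.

A policy makes a bounded number of evaluations, adaptively and possibly at random, and then recommends a design $\hat x$. We call it free or restricted according to the evaluations it uses.

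### 3.2 Statistical Model

The $f_k$ are independent GPs with known priors, continuous sample paths, and pointwise variance at most one. The prior mean of $f_K$ is bounded. Zero variance is allowed, so some nodes may be known. The *value* of a policy is $\operatorname{Val}(\pi)=\mathbb E[y_K(\hat x)]$.

For $\delta\in\mathbb R^K$, define disturbed outputs by $y_k^\delta(x)=f_k(y^\delta_{\mathcal J(k)}(x),x_{\mathcal I(k)})+\delta_k$. Let
$$\Lambda(f,x)=\sup_\delta\frac{|y_K^\delta(x)-y_K(x)|}{|\delta|},$$
where $|\cdot|$ is the Euclidean norm and $\delta\ne0$ vanishes at the sources. The *sensitivity* of a policy is $(\mathbb E\,\Lambda(f,\hat x)^4)^{1/4}$.

When $D=2$, the only inner node is $K$, so every policy has sensitivity one.

For stationary priors with continuously differentiable paths, such as Matérn 5/2, one finite bound depending on the prior and the graph holds for all policies. Indeed, $\max_k\sup_z(|f_k(z)|+|\nabla f_k(z)|)/(1+|z|)$ has all moments, by Gaussian concentration and a union bound over unit cubes. Moreover, $\sup_x\Lambda(f,x)$ is at most a polynomial in this quantity.

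## 4. The Price of the Upstream Restriction

Our first result applies to every free policy of finite sensitivity, whatever acquisition function it uses.

**Theorem 1.** *Let $\pi$ be a free policy with at most $n$ evaluations and sensitivity at most $L$. For $\varepsilon>0$, put $b=1+49D^2L^2n^3/\varepsilon^2$. There is a restricted policy with value within $\varepsilon$ of $\operatorname{Val}(\pi)$ that evaluates*

- *each inner node $k$ at most $b^{h(k)}$ times, and*
- *each source $k$ at most $(n+1)b^{h(k)-1}$ times.*

*It can also be implemented with at most $(n+1)b^{D-1}$ full evaluations.*

For fixed $D$ and $L$ and for $\varepsilon\le\sqrt n$, the count at node $k$ has order
$$N_k(n,\varepsilon)=\begin{cases}(n^3/\varepsilon^2)^{h(k)}&\text{if $k$ is inner},\\ n\,(n^3/\varepsilon^2)^{h(k)-1}&\text{if $k$ is a source}.\end{cases}$$

**Theorem 2.** *For each $D\ge2$ there are positive constants $c,C,L_0,n_0$ with the following property. Let $k$ be any node of a graph $\mathcal G$ of depth $D$. Let $n\ge n_0$ and $C\sqrt{\log n}\le\varepsilon\le\sqrt n/8$. There are a finite design space, input sets $\mathcal I(\cdot)$, priors on $\mathcal G$, and a free policy $\pi$ such that:*

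- *$\pi$ makes at most $Dn$ evaluations and has sensitivity at most $L_0$;*
- *every restricted policy that always evaluates node $k$ fewer than $cN_k(n,\varepsilon)$ times has value less than $\operatorname{Val}(\pi)-\varepsilon$.*

Suppose that evaluating node $k$ costs $c_k$, and fix $L\ge L_0$. In this range of $\varepsilon$, the worst-case budget needed to match $n$ free evaluations is therefore
$$\Theta\Big(\sum_k c_kN_k(n,\varepsilon)\Big),$$
with constants depending only on $\mathcal G$ and $L$. For fixed $\varepsilon$, applying Theorem 2 at accuracy $C\sqrt{\log n}$ gives the same conclusion up to a factor $(\log n)^{D-1}$.

Our last result covers policies of arbitrary sensitivity.

**Theorem 3.** *(a) Let $\pi$ be a free policy with at most $n$ evaluations, and let $0<\varepsilon<1$. There is a policy with at most $(13n/\varepsilon)^{3n}$ full evaluations under which the law of $(\hat x,y(\hat x))$ is within $\varepsilon$ in total variation of its law under $\pi$.*

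*(b) For every $n\ge2$ there is a network of depth three, with $n+2$ nodes and objective in $[0,1]$, on which $n$ free evaluations achieve value at least $0.9$. On this network, fewer than $2^{n-1}$ restricted or full evaluations achieve value at most $0.1$.*

The networks in our lower bounds have nodes that share design variables. With vector-valued outputs, as allowed by Buathong et al. (2024), sharing can be avoided by merging the sources that read $x$ and passing $x$ along with each output. The proofs are in Appendices A–C.

### 4.1 Advantages of Free Evaluations

The network behind Theorem 2 is a chain in which each stage works only if it receives a high-quality part. Each stage also has a diagnostic mode, reached through inputs that its parent almost never produces. A free policy uses this mode to tune each stage with $n$ evaluations, starting from the last.

A restricted policy needs about $n^3/\varepsilon^2$ trials to tune a stage. Each trial requires a good part, and the way to make one depends on the downstream settings being tried. Every trial therefore requires tuning the upstream stages afresh, and the costs multiply along the chain.

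## 5. Simulation of Free Evaluations

We now construct the policy of Theorem 1. Free evaluations of sources are already restricted evaluations. We remove the others in stages, at heights $i=D-1,\dots,1$.

Write $f_k(z)=\mu_k(z)+W_k(\phi_k(z))$ with $\|\phi_k(z)\|\le1$. Here $W_k$ is an isonormal process on a separable Hilbert space $H_k$, that is, a centered Gaussian process with $\mathbb E[W_k(g)W_k(g')]=\langle g,g'\rangle$. We may take $H_k$ infinite-dimensional.

At stage $i$, let $\mathcal L$ be the set of inner nodes of height $i$, and let $W$ be the combined process on $H=\bigoplus_{k\in\mathcal L}H_k$. We are given a policy $\pi'$ that is restricted above height $i$ and makes at most $n$ evaluations in $\mathcal L$. By Gram–Schmidt and padding, these amount to requests for $W(e_1),\dots,W(e_n)$, with adaptively chosen orthonormal $e_t$.

Let $\Phi(x):\mathbb R^{\mathcal L}\to H$ have columns $\phi_k(z_k(x))$. The columns are orthogonal, so $\|\Phi(x)\|\le1$. Given $x$, this operator depends only on the functions above height $i$.

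### 5.1 Rollouts

A *rollout* copies $\pi'$ in its current state and runs the copy to completion with fresh randomness. Requests above height $i$ are executed on the real network. All other requests receive fantasy answers, drawn from the posterior given the answers that $\pi'$ and the copy have received.

When the copy recommends $x$, we evaluate the nodes above height $i$ and then the nodes of $\mathcal L$ at $x$. These evaluations are restricted. They reveal $\Phi(x)$ and the values of $W$ on its range.

### 5.2 Answering a Request

Enlarge $H$ by orthonormal vectors $\theta_1,\dots,\theta_n$. Extend $W$ by letting the $W(\theta_t)$ be standard normal variables that we generate ourselves.

We maintain a subspace $V_t\subset H$ on which $W$ is known, and an orthogonal operator $R_t$ on the enlarged space. Initially $V_0=\{0\}$ and $R_0=I$. When $\pi'$ requests $W(e_t)$, we proceed as follows.

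1. Perform $m$ independent rollouts, obtaining $\Phi_1,\dots,\Phi_m$. Let $V_t$ be the span of $V_{t-1}$ and their ranges.
2. Let $\Pi$ be the orthogonal projection onto $H\cap V_{t-1}^\perp$. Put $\Psi_j=\Pi\Phi_j$ and
$$v=R_{t-1}e_t,\qquad u=\Pi v,\qquad A=I+\sum_{j=1}^m\Psi_j\Psi_j^*,\qquad r=A^{-1}u.$$
3. Put $\beta=(2\langle u,r\rangle-\|r\|^2)^{1/2}$ and $a_t=v-r+\beta\theta_t$. Give $\pi'$ the answer $U_t=W(a_t)$.
4. Put $w_t=(v-a_t)/\|v-a_t\|$, or $w_t=0$ if $u=0$. Set $R_t=(I-2w_tw_t^*)R_{t-1}$.

All other requests of $\pi'$ are passed on unchanged, and we adopt its recommendation. The construction needs only executions of $\pi'$ and linear algebra with kernel matrices.

The reflections ensure that the answers are exact for the rotated process $W\circ R_n$, which again has the prior law. The rollouts ensure that this rotation barely moves the features at the recommended design.

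## 6. Conclusion

Under GP priors and bounded sensitivity, the upstream restriction has a polynomial price. Its exponent at a node is determined by the longest path from that node to the objective. Most of the extra evaluations fall on early stages, which are often the cheapest. Without a sensitivity bound, the price can be exponential at depth three.

Our results have limitations. They assume noise-free evaluations and a correctly specified prior. The priors in the lower bounds are specially constructed, and standard kernels may have a much smaller price. We have not determined the optimal dependence on $L$, or on $\varepsilon$ below order $\sqrt{\log n}$. A factor $\log n$ remains in the exponent in Theorem 3.

## Appendix A. Proof of Theorem 1

We use the following standard fact, obtained by conditioning on one measurement at a time (see Traub et al., 1988). For a random vector $e$, we define $W(e)$ by its series in a fixed orthonormal basis.

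**Lemma 1.** *Let $W$ be isonormal and independent of $\omega$. Let $e_1,\dots,e_n$ be orthonormal, where $e_t$ is a function of $(\omega,U_1,\dots,U_{t-1})$ and $U_t=W(e_t)$. Then $U$ is standard normal and independent of $\omega$. Given $(\omega,U)$, the process $W$ is Gaussian with mean $\sum_tU_t\langle e_t,\cdot\rangle$ and covariance operator $I-\sum_te_te_t^*$.*

The next three lemmas concern one stage of Section 5.

**Lemma 2.** *The construction is well defined, and $a_t\in V_t\oplus\operatorname{span}(\theta_1,\dots,\theta_t)$, so $U_t$ is known. Moreover, $R_te_s=a_s$ for $s\le t$. Each nonzero $w_t$ lies in $H\oplus\mathbb R\theta_t$ and satisfies $\langle w_t,\theta_t\rangle^2\ge1/2$.*

*Proof.* We use induction on $t$. Since $A\succeq I$, we have $\|r\|^2\le\langle u,r\rangle$, and hence $\beta^2\ge\langle u,r\rangle\ge0$.

The operator $R_{t-1}$ fixes $\theta_t,\dots,\theta_n$, so $v-u\in V_{t-1}\oplus\operatorname{span}(\theta_1,\dots,\theta_{t-1})$. Also $u-r=(A-I)r\in V_t$. This places $a_t$ in the stated subspace.

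The vector $r$ lies in the range of $\Pi$, so $\langle v,r\rangle=\langle u,r\rangle$. Consequently
$$\|a_t\|^2=1-2\langle u,r\rangle+\|r\|^2+\beta^2=1,\qquad w_t=\frac{r-\beta\theta_t}{\sqrt{2\langle u,r\rangle}}\quad\text{if }u\ne0.\tag{1}$$
The reflection therefore maps $v$ to $a_t$. It fixes $a_s$ for $s<t$, because $a_s$ is orthogonal to both $r$ and $\theta_t$. The last claim follows from (1) and $\beta^2\ge\langle u,r\rangle$. ∎

Let $\omega$ collect the functions outside $\mathcal L$ and the random choices of $\pi'$ and of all rollouts. It is independent of the extended process $W$. Rollouts use fantasy answers in $\mathcal L$, so $a_t$ is a function of $(\omega,U_1,\dots,U_{t-1})$. The $a_t$ are orthonormal by Lemma 2. By Lemma 1, $U$ is thus standard normal and independent of $\omega$, exactly as in a true execution of $\pi'$.

Write $\Phi_0=\Phi(\hat x)$.

**Lemma 3.** *For each $t$, $\mathbb E|\Phi_0^*w_t|^2\le2/(m+1)$.*

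*Proof.* Condition on the functions above height $i$, the history of $\pi'$ before it receives $U_t$, and all earlier rollouts. This fixes $\Pi$ and $u$, and we may assume $u\ne0$.

By the preceding paragraph, the continuation of $\pi'$ has the same conditional law as each of the $m$ current copies, and is independent of them. Hence $\Psi_0=\Pi\Phi_0,\Psi_1,\dots,\Psi_m$ are conditionally i.i.d.

Let $\bar A=A+\Psi_0\Psi_0^*$. The identity $A^{-1}-\bar A^{-1}=A^{-1}\Psi_0\Psi_0^*\bar A^{-1}$ gives
$$\Psi_0^*A^{-1}=(I+\Psi_0^*A^{-1}\Psi_0)\,\Psi_0^*\bar A^{-1},$$
and the first factor has norm at most two. Using (1) and $A^{-1}\succeq\bar A^{-1}$, we get
$$|\Phi_0^*w_t|^2=\frac{|\Psi_0^*A^{-1}u|^2}{2\langle u,A^{-1}u\rangle}\le\frac{2|\Psi_0^*\bar A^{-1}u|^2}{\langle u,\bar A^{-1}u\rangle}.$$
Now $\bar A$ is a symmetric function of $\Psi_0,\dots,\Psi_m$, and
$$\sum_{j=0}^m|\Psi_j^*\bar A^{-1}u|^2=\langle u,\bar A^{-1}(\bar A-I)\bar A^{-1}u\rangle\le\langle u,\bar A^{-1}u\rangle.$$
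Exchangeability gives the claim. ∎

**Lemma 4.** *There is a network $f'$, equal to $f$ outside $\mathcal L$, such that $(f',\hat x)$ has the joint law of the network and recommendation under $\pi'$. The vector $\delta_{\mathcal L}=\big((f_k-f'_k)(z_k(\hat x))\big)_{k\in\mathcal L}$ satisfies*
$$\big(\mathbb E|\delta_{\mathcal L}|^{4/3}\big)^{3/4}\le 7n/\sqrt{m+1}.$$

*Proof.* For $k\in\mathcal L$, put $f'_k(z)=f_k(z)+W((R_n-I)\phi_k(z))$. The operator $R_n-I$ has finite rank, and $R_n$ is a function of $(\omega,U)$.

By Lemmas 1 and 2, given $(\omega,U)$, the process $g\mapsto W(R_ng)$ on $H$ is Gaussian with mean $\sum_tU_t\langle e_t,g\rangle$ and covariance $I-\sum_te_te_t^*$. This is the posterior in a true execution of $\pi'$, which proves the first claim.

Let $P$ be the projection onto the span of the $w_t$. The operator $R_n$ preserves this span and is the identity on its orthogonal complement. Hence $(I-R_n)g$ lies in the span and has norm at most $2\|Pg\|$.

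Write $Pg=\sum_t\alpha_tw_t$, summing over nonzero $w_t$. The components along the $\theta_t$ give $|\alpha|^2\le2\|Pg\|^2$. Since $\|Pg\|^2=\sum_t\alpha_t\langle w_t,g\rangle$, Cauchy–Schwarz gives $\|Pg\|^2\le2\sum_t\langle w_t,g\rangle^2$. Applying this to the columns of $\Phi_0$ and using Lemma 3, we bound the Hilbert–Schmidt norm:
$$\mathbb E\|(I-R_n)\Phi_0\|_{\rm HS}^2\le16n/(m+1).$$

Let $\Gamma$ be the norm of the linear functional $W$ on the span of the $w_t$. Then $|\delta_{\mathcal L}|\le\Gamma\|(I-R_n)\Phi_0\|_{\rm HS}$. Extend $a_1,\dots,a_n$, as a function of $(\omega,U)$, to $2n$ orthonormal vectors whose span contains all $w_t$. By Lemma 1, $\Gamma^2$ is at most a $\chi^2_{2n}$ variable, so $\mathbb E\Gamma^4\le4n(n+1)\le8n^2$. Hölder's inequality gives the claim, since $4\cdot8^{1/4}<7$. ∎

**Proof of Theorem 1.** Take $m=\lfloor(7DLn/\varepsilon)^2\rfloor$, so that $1+nm\le b$. Let $\pi_D=\pi$, and let $\pi_i$ be the result of applying stage $i$ to $\pi_{i+1}$. A stage adds no real evaluations at lower heights, so the bound $n$ remains valid for later stages. The policy $\pi_1$ is restricted.

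*Value.* Glue the couplings of Lemma 4 along their common marginals. This gives networks $f=f^{(1)},\dots,f^{(D)}=\tilde f$ and one design $\hat x$, where $(f^{(i)},\hat x)$ has the law induced by $\pi_i$. The networks $f^{(i)}$ and $f^{(i+1)}$ differ only at inner nodes of height $i$.

In particular, $f^{(i)}$ agrees with $f$ at all heights at least $i$. The errors of Lemma 4 are therefore $\delta_k=(f_k-\tilde f_k)(z_k(\hat x))$, with $z_k$ computed in $f$. Set $\delta_k=0$ at the sources.

By induction on $k$, the outputs of $f$ at $\hat x$ are the $\delta$-disturbed outputs of $\tilde f$. Hölder's and Minkowski's inequalities now give
$$|\operatorname{Val}(\pi_1)-\operatorname{Val}(\pi)|\le\mathbb E\big[\Lambda(\tilde f,\hat x)\,|\delta|\big]\le\frac{7(D-1)Ln}{\sqrt{m+1}}\le\varepsilon.$$

*Counts.* After stage $i$, an inner node of height $i$ is evaluated at most $nm$ times, and a source of that height at most $n$ times. If a node above height $i$ had count at most $N$, its new count $N'$ satisfies $N'\le N+nm(N+1)$. Thus $N'+1\le b(N+1)$. Node $k$ undergoes this update $h(k)-1$ times, which gives the stated bounds.

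Finally, group the evaluations into runs. A run is either one source evaluation requested by a copy of $\pi$, or the group of evaluations ending a rollout. One full evaluation can replace a run. The number of runs starts at no more than $n$ and obeys the same recursion at each of the $D-1$ stages. ∎

## Appendix B. Proof of Theorem 2

### B.1 Searching a Tree

Consider the binary tree of depth $n$. Write $v^-$ for the parent of $v$ and $|v|$ for its depth. Write $v\preceq s$ if $v$ lies on the path from the root to $s$.

Give the non-root vertices independent standard normal weights $g(v)$. Let $S(v)$ be the sum of the weights on the path to $v$, with $S=0$ at the root. A *query* at a leaf $s$ returns $S(s)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

**Lemma 5.** *Fix a history of queries and a leaf $s$. Let $J(v)$ be the posterior covariance of $g(v)$ and $S(s)$. There are weights $q(s')\ge0$ on the leaves, with sum at most one, such that for every non-root $v$,*
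$$J(v)^2\le\mathbf 1\{v\preceq s\}+\sum_{s'\succeq v}q(s').$$

*Proof.* Let $T(s')$ count the queries at $s'$. The posterior precision matrix of $S$ has quadratic form
$$\sum_v(S(v)-S(v^-))^2+\sigma^{-2}\sum_{s'}T(s')S(s')^2.$$
It is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Thus the posterior covariance $G(v)$ of $S(v)$ and $S(s)$ is nonnegative.

Put $q(s')=T(s')G(s')/\sigma^2$. The precision matrix maps $G$ to the indicator of $s$. Summing these equations over the subtree at $v$ gives
$$J(v)=G(v)-G(v^-)=\mathbf 1\{v\preceq s\}-\sum_{s'\succeq v}q(s').$$
At the two children of the root, $J=G\ge0$. Adding their two equations shows that $\sum q\le1$. Hence $|J(v)|\le1$, and $J(v)^2\le|J(v)|$ gives the claim. ∎

**Lemma 6.** *If a strategy makes $N\le2^{-22}n\sigma^2$ queries and selects a leaf $\hat s$, then $\mathbb P(S(\hat s)\ge n/8)\le2^{22}e^{-n/1024}$.*

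*Proof.* Let $\lambda=1/32$ and $\gamma=1/(1+\lambda^2)$. Given the current data, define
$$Z(v)=\mathbb E\big[e^{\lambda S(v)-\lambda^2|v|/2}\,\big|\,\text{data}\big],\qquad Q=1+\sum_{v\ne\text{root}}\gamma^{2|v|}\Big(\sqrt{Z(v)}-\sqrt{Z(v^-)}\Big)^2.$$
Initially $Q=1$.

Along a path $v_0,\dots,v_n$ from the root to a leaf, put $p_t=\gamma^t\sqrt{Z(v_t)}$ and $p_{-1}=0$. Then $\sum_t(p_t-\gamma p_{t-1})^2\le Q$. The triangle inequality gives $(1-\gamma)|p|\le\sqrt Q$, so
$$\sum_tp_t^2\le4Q/\lambda^4.\tag{2}$$
By Cauchy–Schwarz, the sum of $\gamma^{2|v|}\sqrt{Z(v)Z(v^-)}$ along the path is also at most $4Q/\lambda^4$.

Consider the next query, and let $\zeta$ be its answer standardized under the current posterior. Let $\kappa(v)$ be the posterior covariance of $S(v)$ and $\zeta$. The query multiplies $Z(v)$ by $\exp(\lambda\kappa(v)\zeta-\lambda^2\kappa(v)^2/2)$. In conditional expectation, $Z(v)$ is unchanged, while $\sqrt{Z(v)Z(v^-)}$ is multiplied by
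$$\exp\big(-\lambda^2(\kappa(v)-\kappa(v^-))^2/8\big)\ge1-\frac{\lambda^2J(v)^2}{8\sigma^2}.$$
Lemma 5 bounds $J^2$ by a combination of path indicators of total weight at most two. The expected increase of $Q$ is therefore at most
$$\frac{\lambda^2}{4\sigma^2}\sum_v\gamma^{2|v|}\sqrt{Z(v)Z(v^-)}\,J(v)^2\le\frac{2Q}{\lambda^2\sigma^2}.$$

Since $N\le\lambda^4n\sigma^2/4$, the final potential satisfies $\mathbb EQ\le e^{\lambda^2n/2}$. By (2), $Z(\hat s)\le4\lambda^{-4}e^{2\lambda^2n}Q$. Thus $\mathbb Ee^{\lambda S(\hat s)}\le4\lambda^{-4}e^{3\lambda^2n}$, and Markov's inequality completes the proof. ∎

### B.2 The Network

We first work on the chain $1\to\dots\to D$. We use variances at most two and halve all outputs at the end. Throughout, $n$ is sufficiently large in terms of $D$. Put
$$a=8\varepsilon,\qquad\sigma=n/a\ge\sqrt n,\qquad M=\lfloor2^{-22}n\sigma^2\rfloor.$$
Choose $C$ so that $a^2\ge128(3D+5)\log n$. Then $2^{-23}n^2\le M\le n^3$.

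A design is a tuple $x=(s_1,\dots,s_D)$ of leaves $s_k\in\{0,1\}^n$. Node 1 reads all of $x$, and its values at different designs are independent standard normals.

For each $k\ge2$ and each $x_{>k}=(s_{k+1},\dots,s_D)$, create an independent *instance* $(k,x_{>k})$. It consists of a weighted tree as above and independent standard normals $\xi(s)$ at its leaves. Within this instance, put
$$F_k(x_{\ge k})=S(s_k)/\sigma+\xi(s_k).$$
Let $\Delta_{k,t}(x_{\ge k})=g(v1)-g(v0)$, where $v$ consists of the first $t-1$ bits of $s_k$.

Let $\chi_k$ be zero below $\alpha_k$, one above $\beta_k$, and linear in between. For $k\ge3$, take $\alpha_k=a/4$ and $\beta_k=a/2$. Choose $0<\alpha_2<\beta_2$ with standard normal upper tail probabilities $10/n$ and $5/n$. For a large $B\ge n$, define
$$f_k(y,x_{\ge k})=\chi_k(y)F_k(x_{\ge k})+\sum_{t=1}^n\big(1-|y/B+t+1|\big)^+\Delta_{k,t}(x_{\ge k}).\tag{3}$$
These are independent continuous GPs of variance at most two. The sum in (3) vanishes for $y\ge-B$, and $f_k(-(t+1)B,\cdot)=\Delta_{k,t}$.

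**Lemma 7.** *There is a free policy with $Dn$ evaluations, value at least $0.55a$, and sensitivity bounded in terms of $D$ alone.*

*Proof.* For $k=D,\dots,2$, choose $s_k$ one bit at a time by reading $\Delta_{k,t}$ and taking the child of larger weight. Then evaluate node 1 at $n$ values of $s_1$ and keep the best.

Each step uses fresh variables, so $y_1,F_2,\dots,F_D$ at $\hat x$ are independent. The maximum of two independent standard normals has mean $1/\sqrt\pi$ and variance less than one. Hence each $F_k$ has mean $a/\sqrt\pi>0.56a$ and variance at most two.

Also $\mathbb P(y_1\ge\beta_2)\ge1-e^{-5}$. By Chebyshev's inequality, with probability at least $1-e^{-5}-o(1)$ every $\chi_k$ equals one at $\hat x$. The probability that some output is below $-B$ tends to zero as $B\to\infty$, while all outputs are dominated by an integrable variable not depending on $B$. Since $\chi_D(y_{D-1})$ is nonnegative and independent of $F_D$, the value is at least $0.55a$ for large $B$.

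For $k\ge3$, the function $f_k(\cdot,\hat x_{\ge k})$ has Lipschitz constant at most $\ell_k=4|F_k|/a+2\max_t|\Delta_{k,t}|/B$. Each moment of $\ell_k$ is bounded independently of $n$, $a$, and $B$. Finally, $\Lambda(f,\hat x)\le\sum_{k=2}^D\prod_{j>k}\ell_j$, and Hölder's inequality bounds its fourth moment. ∎

Put $T_1=nM^{D-1}/20$ and $T_j=M^{D-j+1}$ for $j\ge2$.

**Lemma 8.** *For sufficiently large $B$ and any $j$, a restricted policy that always evaluates node $j$ fewer than $T_j-1$ times has value at most $a/4+2$.*

*Proof.* Let $Y$ be the largest absolute value among the finitely many values of $f_1$, $F_k$, and $\Delta_{k,t}$. On $\{Y\le B\}$, deleting the sum in (3) changes no output $y_k(x)$. The deletion thus changes the value of any restricted policy by at most $2\mathbb E[Y\mathbf 1\{Y>B\}]$, which is at most one for large $B$. We work with the sum deleted.

Append a full evaluation at $\hat x$. Since node 1 reads all of $x$, evaluating node $k$ at $x$ requires having evaluated every earlier node at the same $x$. Each node $k\ge j$ is therefore evaluated at fewer than $T_j\le n^{3D}$ designs.

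An evaluation of node $k\ge2$ at $x$ *probes* leaf $s_k$ of instance $(k,x_{>k})$ if $y_{k-1}(x)>\alpha_k$. An instance is *solved* if a probed leaf has $F_k>a/4$. It is *solved early* if this happens among its first $M$ distinct probed leaves.

Fix an instance, and condition on all variables outside it and on the policy's randomness. This determines whether the instance is ever probed. The execution depends on the instance only through $F_k$ at probed leaves, and $\sigma F_k$ at a new leaf is a query in the sense of Section B.1.

A solving leaf has $S>n/8$ or $\xi>a/8$. The value of $\xi$ at each newly probed leaf is standard normal. By Lemma 6, the conditional probability of an early solution is at most
$$M\big(2^{22}e^{-n/1024}+e^{-a^2/128}\big)\le2n^{-3D-2},$$
and it is zero if the instance is never probed. At most $Dn^{3D}$ instances with $k\ge j$ are probed. Summing over instances, we find that with probability $1-O(n^{-2})$ none of them is solved early.

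Suppose that none is solved early and that $y_D(\hat x)>a/4$. Let $P_k$ count the distinct tuples $x_{\ge k}$ probed at node $k$. The instance at node $D$ is solved, so $P_D\ge M$.

For $k\ge3$, a probe at $x_{\ge k}$ requires the instance $(k-1,x_{\ge k})$ to be solved. Different tuples give different instances, so $P_{k-1}\ge MP_k$ whenever $k-1\ge\max(j,2)$. If $j\ge2$, we obtain $P_j\ge T_j$, a contradiction.

If $j=1$, we obtain $P_2\ge M^{D-1}$. At least $M^{D-1}$ evaluated designs must then have $y_1>\alpha_2$. Their number is stochastically dominated by a binomial variable with mean at most $10T_1/n=M^{D-1}/2$. By Chebyshev's inequality, this event has probability at most $2/M^{D-1}=O(n^{-2})$.

In both cases $\mathbb P(y_D(\hat x)>a/4)=O(n^{-2})$. Since $\mathbb E\max_sF_D(s)^2=O(n)$, Cauchy–Schwarz gives $\mathbb Ey_D(\hat x)\le a/4+O(n^{-1/2})$. ∎

**Proof of Theorem 2.** On the chain, Lemmas 7 and 8 give a gap of at least $0.3a-2>a/4=2\varepsilon$. Halve all outputs and rescale the parent inputs accordingly. The variances are now at most one, the sensitivity is unchanged, and the gap exceeds $\varepsilon$. Also $T_j-1\ge cN_j(n,\varepsilon)$ for a constant $c>0$ depending only on $D$.

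For a general graph, take a longest path from $k$ to $K$ and extend it backwards to a source. Place the chain on this path. Let its nodes ignore their other parents, and set all remaining functions to zero.

A restricted policy on $\mathcal G$ induces a restricted policy on the chain. Node $k$ has the same height in both graphs, and it is a source in one exactly when it is a source in the other. Taking the worst constants over path lengths $2,\dots,D$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

### C.1 The Upper Bound

Consider a procedure that receives a real input $u$ and then makes a bounded number of adaptive measurements of an isonormal process $W$. Let $E$ be the span of the measured vectors, and $P_E$ the projection onto it. Let $\nu$ be the measure on transcripts obtained by taking $u$ from Lebesgue measure and running the procedure on that constant input. Write $\mathcal N(u;m,d)$ for the normal density with mean $m$ and variance $d$.

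**Lemma 9.** *If the input is $W(e)$ for a fixed vector $e$, then on $\{e\notin E\}$ the transcript has $\nu$-density $\mathcal N\big(u;W(P_Ee),\operatorname{dist}(e,E)^2\big)$.*

*Proof.* Fix the procedure's randomness and orthonormalize its measurements. By the chain rule, the joint density of $u$ and the answers is a product of Gaussian conditional densities. This product equals the Gaussian joint density with the measured vectors frozen at their realized values. Factor that density with $u$ last. ∎

A policy has *type* $(t,N)$ if it makes $t$ free evaluations, then at most $N$ full evaluations, and reports the record $(x,y(x))$ of one of the latter.

**Lemma 10.** *Let $t\ge1$ and $p\ge2$ be integers. For every policy of type $(t,N)$ there is one of type $(t-1,2p^3N)$ whose report is within $9/p$ in total variation.*

*Proof.* Condition on the history before the last free evaluation, which is at some node $k$. Subtract the posterior mean of $f_k$ and project its features off the directions already measured. The remaining process $W$ is isonormal. Unless its answer is already known, the evaluation amounts to $W(e)$ for a unit vector $e$.

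The rest of the policy is a procedure $\mathcal A$ with input $W(e)$. Given the other node functions, $\mathcal A$ has the form considered in Lemma 9.

*Step 1: choosing a precision.* Run $p$ independent copies of the remaining policy. Each uses the real nodes $1,\dots,k-1$ and fantasy answers for nodes $k,\dots,K$, including the input $W(e)$. Carry out every requested full evaluation on the real network. This reveals the real $W$ on the spans $E_1,\dots,E_p$ generated by the copies.

Put $\tau=p^{-1}\min_j\operatorname{dist}(e,E_j)\le1/p$. If $\tau=0$, then $W(e)$ is known and we run $\mathcal A$ exactly. Otherwise let $\theta$ be a new orthogonal unit vector, and put
$$\kappa=\sqrt{1-\tau^2},\qquad e'=\kappa e+\tau\theta.$$

Let $s=\operatorname{dist}(e,E)$ in a true execution of $\mathcal A$. Given $f_1,\dots,f_{k-1}$, the spaces $E,E_1,\dots,E_p$ are i.i.d., so $\mathbb P(s<p\tau)\le1/(p+1)$.

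The copies are independent of $W$. Condition on them and on the other node functions. Let $q$ and $q'$ be the densities of Lemma 9 for the inputs $W(e)$ and $W(e')$. Write $u-W(P_Ee)=s\zeta$. Then $\operatorname{dist}(e',E)^2=\kappa^2s^2+\tau^2$. By Cauchy–Schwarz and $1-\kappa\le\tau^2$,
$$\big(u-W(P_Ee')\big)^2=\big(\kappa s\zeta+(1-\kappa)u\big)^2\le(\kappa^2s^2+\tau^2)(\zeta^2+\tau^2u^2).$$
On $\{s\ge p\tau\}$ this gives $\log(q/q')\le(1+u^2)/(2p^2)$. Since $1-q'/q\le\log(q/q')$ and $\mathbb Eu^2=1$, replacing the input by $W(e')$ changes the report by at most $1/(p+1)+1/p^2$ in total variation.

*Step 2: posterior sampling.* For $i=1,\dots,p^3$, let $m_i$ and $d_i$ be the current posterior mean and variance of $W(e')$. Draw a fresh standard normal $Z_i$, and run $\mathcal A$ on the real network with input $m_i+\sqrt{d_i}Z_i$. Report the result of a uniformly chosen round.

We have $\tau^2\le d_i\le(p^2+1)\tau^2$. With $\rho_i^2=1-d_{i+1}/d_i\le\log(d_i/d_{i+1})$, it follows that
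$$\sum_i\rho_i^2\le\log(p^2+1)\le p.\tag{4}$$
The variable $X_i=(m_{i+1}-m_i)/\sqrt{d_i}$ satisfies $\mathbb EX_i^2=\mathbb E\rho_i^2$, by the law of total variance.

Condition on the past and on the other node functions. Round $i$ then has $\nu$-density $\mathcal N(u;m_i,d_i)$. By Lemma 9, a round with the true input $W(e')$ would have density $\mathcal N(u;m_{i+1},d_{i+1})$. On $\{\rho_i^2\le1/2\}$, the logarithm of the ratio of the first density to the second is
$$\tfrac12\log(1-\rho_i^2)-\frac{Z_i^2}{2}+\frac{(Z_i-X_i)^2}{2(1-\rho_i^2)}\le\rho_i^2Z_i^2+2|Z_iX_i|+X_i^2.$$
After averaging over the conditioning, the total variation distance is at most
$$\mathbb P(\rho_i^2>\tfrac12)+\mathbb E\big[\rho_i^2Z_i^2+2|Z_iX_i|+X_i^2\big]\le(5+\sqrt3)\,(\mathbb E\rho_i^2)^{1/2}.$$
By (4) and Jensen's inequality, its average over $i$ is at most $7/p$.

The total error is at most $9/p$, and we used at most $(p+p^3)N$ full evaluations. ∎

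**Proof of Theorem 3(a).** After padding $\pi$ and appending a full evaluation at $\hat x$, we have a policy of type $(n,1)$. Apply Lemma 10 $n$ times with $p=\lceil9n/\varepsilon\rceil\le10n/\varepsilon$. The total error is at most $\varepsilon$, and $(2p^3)^n\le(13n/\varepsilon)^{3n}$. ∎

### C.2 The Lower Bound

Each coordinate of $x=(x_1,\dots,x_n)$ lies in a finite grid of spacing at most $\delta$ on $[-R,R]$. We view prefixes of designs as vertices of a tree with root $\varnothing$.

Source $t$ reads $x_{\le t}$ and has independent standard normal values. Applying $y\mapsto\operatorname{erf}(y/\sqrt2)$ to them gives independent variables $\alpha(v)$, uniform on $[-1,1]$, for the nonempty prefixes $v$. Let $g(v)$ be further independent standard normals, indexed by prefixes of length less than $n$. Node $n+1$ is the GP
$$f_{n+1}(y,x)=n^{-1/2}\sum_{t=1}^n\operatorname{erf}(y_t/\sqrt2)\,\big(g(x_{<t})-x_t\big),$$
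whose variance is at most one.

For $v=x_{\le t}$, put $\Delta(v)=g(v^-)-x_t$ and $S(v)=S(v^-)+\alpha(v)\Delta(v)$, with $S(\varnothing)=0$. Then $y_{n+1}(x)=S(x)/\sqrt n$. The final node is a known continuous function of $y_{n+1}$ with values in $[0,1]$. It equals one when $|S(x)|\le n\delta$ and zero when $|S(x)|\ge2n\delta$.

Let $\eta=1/(60n2^n)$.

**Lemma 11.** *Condition on all $\alpha(v)$ and on fewer than $2^{n-1}$ full evaluations. If $|\alpha|\ge\eta$ on all evaluated prefixes, then the posterior standard deviation of $g(\varnothing)$ is at least a number $s_n>0$ that depends only on $n$.*

*Proof.* Call a leaf *rigid* if it was evaluated, and an internal vertex rigid if it has at least two rigid children. A rigid vertex of depth $t$ has at least $2^{n-t}$ evaluated descendants. Hence no vertex of depth at most one is rigid.

We define a direction $p$ and sums $\ell$ from the root downwards. Set $p(\varnothing)=1$, $\ell(\varnothing)=0$, and $\ell(v)=\ell(v^-)+\alpha(v)p(v^-)$. If $v$ is not rigid but has a rigid child $w$, necessarily unique, set $p(v)=-\ell(v)/\alpha(w)$. At every other non-root vertex set $p(v)=0$.

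By induction, $\ell$ vanishes at all rigid vertices. In particular, $\sum_t\alpha(x_{\le t})p(x_{<t})=0$ for every evaluated $x$. Thus $p$ is orthogonal to every measurement of $g$, and the posterior variance of $g(\varnothing)$ is at least $1/|p|^2$.

The vector $p$ has at most $n2^n$ nonzero entries. Each has size at most $(2/\eta)^n$, because $|\ell|\le1$ at depth one and $|\ell|$ grows by a factor of at most $1+1/\eta$ per level. ∎

**Proof of Theorem 3(b).** Evaluating node $n+1$ with $y$ equal to the $t$-th unit vector reveals $g(x_{<t})$. A free policy can therefore choose each $x_t$ in turn as the grid point nearest to $g(x_{<t})$. For $R$ large, with probability at least $0.9$ all $n$ rounding errors are at most $\delta$. The objective is then one.

For the lower bound, it suffices to consider fewer than $2^{n-1}$ full evaluations. Expose the variables $\alpha$ along each evaluated design, and finally along $\hat x$, in order of increasing depth. At most $n2^n$ are exposed. Each is uniform on $[-1,1]$ given $g$ and everything exposed before it.

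Conditionally, with probability at least $1-3\eta$, a newly exposed vertex satisfies
$$|\alpha(v)|\ge\eta\qquad\text{and}\qquad|S(v)|\ge\eta\max\big(|S(v^-)|,|\Delta(v)|\big).\tag{5}$$
Indeed, the first inequality fails with probability $\eta$. The second is automatic if $|S(v^-)|\ge2|\Delta(v)|$. Otherwise it excludes an interval of length at most $4\eta$ for $\alpha(v)$. Thus (5) holds at all exposed vertices with probability at least $0.95$.

On this event, a positive objective requires $|g(\varnothing)-\hat x_1|\le2n\delta\eta^{-n}$. By Lemma 11, the probability that this occurs while $|\alpha|\ge\eta$ on all evaluated prefixes is at most $2n\delta\eta^{-n}/s_n$. Choose $\delta$ so that this is at most $0.05$. The value is then at most $0.1$. ∎
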